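\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dh}{\mathbb{D}_h}
\begin{document}

\title{Root-Exponential Tracking Accuracy for Uncertain Euler-Lagrange Systems with Analytic Reference Torque Using Time-Delayed Input and Sampled Position Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately an uncertain, fully actuated Euler-Lagrange system can follow a reference when only its position is measured, at intervals $h$ and with noise of size $\nu$. Two time-delayed control laws are constructed, one linear and one adaptive. They need upper and lower bounds on the inertia and a torque that can be shaped between samples. They use no model or bound of the other forces, and the time-delayed estimation error is not assumed bounded. For a bounded set of initial states, $h$ small enough for that set and the plant, and $\nu$ at most a small multiple of $h$, both laws give an ultimate position error $O(h^2+\nu)$. If the forces are locally Lipschitz in the state and the torque needed along the reference is bounded and analytic in a strip of given half-width $a$, the error is $O(e^{-\gamma/\sqrt h}+\nu)$. The linear law attains every $\gamma$ below an explicit threshold determined by $a$ and the inertia ratio, and no robustly stabilizing linear time-invariant law exceeds this threshold. The adaptive law attains any prescribed $\gamma$. This is best possible in the sense that no causal law whose noise gain stays bounded as $h\to0$ can have $\gamma\to\infty$.
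\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
\IEEEPARstart{A}{ccurate} tracking with a poorly known model is a basic demand on controllers for mechanical systems. Time-Delayed Control (TDC) \cite{Hsia,Youcef} meets it by inferring the unknown forces from the input and the motion of the recent past. The delay is usually one sampling interval $h$, and the accuracy is limited by the resulting time-delayed error (TDE).

Roy and Kar \cite{RK} combined TDC with derivative estimates from past positions and an adaptive switching gain; see also \cite{RKL}. Their main result \cite[Theorem 3]{RK} asserts that the closed loop is uniformly ultimately bounded (UUB) under a matrix inequality. However, it assumes that the TDE, which is a closed-loop signal, is bounded, and its ultimate bounds contain this unknown bound. Later designs \cite{RLB,Gupta} allow a state-dependent TDE bound, but use velocity and acceleration. Position feedback suffices to keep the error in a prescribed envelope \cite{Lanza,Paul,Gkesoulis}. These results do not identify the smallest error that a given sampling interval permits.

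The accuracies known to us for unknown disturbances under sampling are powers of $h$. A bound of order $h^2$ on the one-step error of a sliding variable is used in \cite{Kim}. Third-order output accuracy is obtained in \cite{Zapf} for a perturbed double integrator under zero-order hold, with a matching lower bound. Higher-order sliding modes give higher fixed powers when suitable derivative bounds are known \cite{Levant}. Yet the torque that a rigid manipulator needs to follow a sum of sinusoids is analytic in time, so one may hope to do better than every power. The obstacle is that polynomial extrapolation of order $j$ amplifies errors by about $2^j$. It then tolerates neither sensor noise nor an uncertain inertia.

A similar obstacle was overcome in sigma-delta quantization, where filters of bounded gain and growing order give exponential accuracy for band-limited signals \cite{Gunturk,DGK}. The present paper takes that principle into a feedback loop with an unknown, configuration-dependent inertia.

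\subsection{Problem Definitions and Contributions}
Three problems are treated. All upper bounds require known inertia bounds $m_1I\le M\le m_2I$, a generalized hold, noise $\nu\le ch$ for a small constant $c$, and $h$ small relative to the plant and the set of initial states. The \emph{analytic case} means that the forces are locally Lipschitz in the state and that the torque needed along the reference is bounded and analytic in the strip $|\mathrm{Im}\,t|<a$, with $a$ given.
\begin{itemize}
\item \textit{\textbf{Problem 1:} Which ultimate bounds are impossible with sampled positions?}

Theorem \ref{th:lower} shows that, in the analytic case, no causal law with noise gain bounded independently of $h$ does better than $e^{-\gamma/\sqrt h}$ for some finite $\gamma$. Linear time-invariant laws that stabilize all inertias in $[m_1,m_2]$ obey, even without noise, the limit
\begin{equation}\label{gamma0}
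\gamma\le\gamma_0:=\sqrt{2\pi a\log(1/\rho)},\qquad \rho=\frac{\sqrt{m_2}-\sqrt{m_1}}{\sqrt{m_2}+\sqrt{m_1}}.
\end{equation}

\item \textit{\textbf{Problem 2:} Can position-only TDC be proved UUB without assuming a bounded TDE, and can it reach the limit (\ref{gamma0})?}

Theorem \ref{th:lin} gives a linear law with ultimate position error $O(h^2+\nu)$ for arbitrary locally bounded forces. In the analytic case the same law gives $O(e^{-\gamma/\sqrt h}+\nu)$, for any chosen $\gamma<\gamma_0$. Thus $\gamma_0$ is the exact exponent of linear control.

\item \textit{\textbf{Problem 3:} Does adaptation give an accuracy that no such linear law can give?}

Theorem \ref{th:ad}, the main result, shows that it does. Its adaptive law attains any prescribed $\gamma$ in the analytic case, for any inertia ratio and without an excitation condition. Its noise gain is bounded independently of $h$.
\end{itemize}

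\subsection{Organization}
Section II proves the lower bounds and then develops the linear and the adaptive law. Section III concludes. The two lemmas and Theorem \ref{th:lin} are proved in the appendices.

\subsection{Notations}
The Euclidean and induced norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a function $d$ on $\mathbb R$, $\|d\|_a$ is the supremum norm of its analytic extension to $|\mathrm{Im}\,t|<a$. The norm of an extension or derivative that does not exist is $+\infty$. The sampling instants are $t_k=kh$. A series $F(\zeta)=\sum_{j\ge0}F_j\zeta^j$ acts on sequences by $(Fy)_k=\sum_jF_jy_{k-j}$, so that $\zeta$ is the delay by one sample.

\section{Controller Design}
\subsection{Time-Delayed Control: Limits of Accuracy}
Consider the system
\begin{equation}\label{sys}
M(q)\ddot q+N(t,q,\dot q)=\tau(t),\qquad q(t)\in\mathbb R^n.
\end{equation}
The reference $q^d$ and its first two derivatives are bounded, and $e_1=q-q^d$. At time $t_k$, $k\geq 0$, the controller receives only $\hat e_k=e_1(t_k)+\eta_k$, where $\|\eta_k\|\le\nu$.

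\begin{assumption}\label{as1}
$M$ is symmetric and locally Lipschitz, and $m_1I\le M(q)\le m_2I$ with known $0<m_1<m_2$.
\end{assumption}
\begin{assumption}\label{as2}
$N$ is Borel measurable. There are a bounded measurable $d:\mathbb R\to\mathbb R^n$, a number $\vartheta\ge0$ and, for each $R>0$, a number $L_R$, all unknown, such that
\begin{equation}
\|M(q^d)\ddot q^d+N(t,q,\dot q)-d(t)\|\le\vartheta+L_R\big(\|q-q^d\|+\|\dot q-\dot q^d\|\big)
\end{equation}
for all $t\ge0$ and all $(q,\dot q)$ for which the last bracket is at most $R$.
\end{assumption}

Assumption \ref{as2} concerns the plant and the reference, not the closed loop. It holds with $d=0$ whenever $N$ is bounded on bounded sets of states, uniformly in $t$. If $N$ is also Lipschitz on these sets, uniformly in $t$, it holds with $\vartheta=0$ and the \emph{reference torque} $d=M(q^d)\ddot q^d+N(t,q^d,\dot q^d)$, extended to $t<0$. If moreover $M,N$ are time-invariant and real analytic and $q^d$ is a finite sum of sinusoids, then $\|d\|_a<\infty$ for some $a>0$. Solutions are understood in the sense of Filippov, so dry friction is allowed.

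\begin{remark}
The condition $\Theta>0$ of \cite[Theorems 2 and 3]{RK} cannot serve as a starting point because, as printed, it has no solution. In the notation of that paper, the leading blocks of $\Theta$ are
\[
\begin{bmatrix}Q-\bar E-(1+\xi)\frac{h^2}{\beta}D&P\breve B\\ \breve B^TP&(\xi-1)\frac{h^2}{\beta}D-\bar F\end{bmatrix},
\]
with $Q=-A^TP-PA$, $P,D>0$, $\beta>0$ and $\bar E,\bar F\ge0$. Testing on the vectors $(x,-x)$ gives $(A+\breve B)^TP+P(A+\breve B)<0$. But $A+\breve B=\left[\begin{smallmatrix}0&I\\-K_1&0\end{smallmatrix}\right]$ has trace zero and is not Hurwitz.
\end{remark}

The lower bounds hold already for the scalar plant
\begin{equation}\label{test}
m\ddot q+d(t)=\tau,\qquad q^d=0,\qquad |q(0)|+|\dot q(0)|\le1.
\end{equation}
A law is \emph{causal} if its torque on $[t_k,t_{k+1})$ is an integrable function determined by $\hat e_0,\dots,\hat e_k$. It \emph{guarantees accuracy} $\cE$, for a class of signals $d$ and a noise level $\nu$, if there is a time after which $|q(t)|\le\cE$ for all these signals, noises and initial states.

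A causal law is \emph{linear} (time-invariant) if
\[
\tau(t_k+xh)=\sum_{j=0}^kT_j(x)z_{k-j},\qquad 0\le x<1,\qquad z_k=\hat e_k-r(t_k),
\]
with integrable kernels $T_j$. Here $r(t)\to0$ is a transient, which may be zero or computed from the first samples. The twice integrated torque at $t_k$ is then $-(Lz)_k$, for a formal series $L$ with $L(0)=0$. The law \emph{stabilizes} the mass $m$ if $\Sigma_m=m/(m+L)$ has absolutely summable coefficients, that is, if bounded noise has a bounded effect on the sampled position.

\begin{theorem}\label{th:lower}
Let a causal law guarantee accuracy $\cE$ for (\ref{test}), with $h,\nu\le1$.
\begin{itemize}
\item[(a)] For the class $\|d\|_\infty\le1$, $\|d^{(j)}\|_\infty\le1$, one has $\cE\ge c_0(h^{j+2}+\nu)$, where $c_0>0$ depends only on $m$ and $j$.
\item[(b)] For the class $\|d\|_a\le1$, if $\nu>0$ and $\cE\le\Gamma\nu$, then
\[
\log(1/\cE)\le\sqrt{2\pi a\log(1+\Gamma)/h}+O(\log(1/h)).
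\]
\item[(c)] For the class $\|d\|_a\le1$, if $m=m_1$, $\nu=0$, and the law is linear and stabilizes every mass in $[m_1,m_2]$, then
\[
\log(1/\cE)\le\gamma_0/\sqrt h+O(\log(1/h)).
\]
\end{itemize}
The remainders refer to $h\to0$ with $a$, $\Gamma>0$ and the masses fixed. They do not depend on the law.
\end{theorem}
\begin{proof}
We use two standard tools, mirrored disturbances (as in \cite{Zapf}) and Jensen's inequality (as in Bode's sensitivity integral \cite{Bode}).

First, fix a late time $t$. Let $f$ be such that the signals $d=\mp m\ddot f$, the initial states $\pm(f(0),\dot f(0))$ and the noises $\eta_k=\mp f(t_k)$, $t_k<t$, are admissible. By induction, the two runs have the same samples and torque before $t$. Their positions at $t$ differ by $2f(t)$. Hence
\begin{equation}\label{mirror}
|f(t)|\le\cE.
\end{equation}

Second, let $B$ be analytic in the unit disc, with $|B|\le1$ and $B(0)=e^{-\ell}$, $\ell>0$. Suppose that its boundary values satisfy, for a fixed $C$,
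\begin{equation}\label{small}
|B(e^{\pm\ii\omega h})|\le C\cE\omega^2e^{a\omega}\quad\text{for almost all }\omega\ge1.
\end{equation}
For small $h$, $\Omega=\sqrt{2\pi\ell/(ah)}$ lies in $(1,\pi/h)$, and Jensen's inequality gives
\[
-\ell\le\frac h\pi\int_1^\Omega\big(\log(C\cE)+2\log\omega+a\omega\big)\,\mathrm d\omega.
\]
Thus $(\Omega-1)\log(1/(C\cE))\le a\Omega^2+2\Omega\log\Omega$, and so
\begin{equation}\label{jensen}
\log(1/\cE)\le\sqrt{2\pi a\ell/h}+O(\log(1/h)).
\end{equation}

\textbf{Part (a):} Apply (\ref{mirror}) to $f=\nu$ and to a small constant multiple of $h^{j+2}\sin(\pi t/h)$.

\textbf{Part (b):} We use the duality argument of optimal recovery \cite{MR}. Let $\mathcal F$ be the real span of the functions $e^{-\beta t^2}\cos(\omega t+\varphi)$, $\beta>0$. Let $f\in\mathcal F$ satisfy $m\|\ddot f\|_a\le1$ and $|f(-t_j)|\le\nu$ for $j\ge1$. For large $k$, (\ref{mirror}) applies to $f(\cdot-t_k)$ at time $t_k$ and gives $|f(0)|\le\cE$. By homogeneity,
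\[
|f(0)|\le\cE m\|\ddot f\|_a+\Gamma\sup_{j\ge1}|f(-t_j)|\qquad(f\in\mathcal F).
\]
Apply the Hahn-Banach theorem on the product of $\mathcal F$ with the space of sequences tending to zero. It yields real $c_j$ with $\sum_{j\ge1}|c_j|\le\Gamma$ and
\[
\Big|f(0)-\sum_{j\ge1}c_jf(-t_j)\Big|\le\cE m\|\ddot f\|_a\qquad(f\in\mathcal F).
\]
For $f=e^{-\beta t^2}\cos(\omega t+\varphi)$ one has $\limsup_{\beta\to0}\|\ddot f\|_a\le\omega^2e^{a\omega}$. Since $\varphi$ is arbitrary, $B=(1-\sum c_j\zeta^j)/(1+\Gamma)$ satisfies (\ref{small}). Now use (\ref{jensen}) with $\ell=\log(1+\Gamma)$.

\textbf{Part (c):} The function $L=m_1/\Sigma_{m_1}-m_1$ is meromorphic in the unit disc. It omits $[-m_2,-m_1]$, because $(m+L)\Sigma_m=m$ for each $m\in[m_1,m_2]$. Put $\hat m=(\sqrt{m_1}+\sqrt{m_2})^2/4$, so that
\begin{equation}\label{mhat}
m_1=\hat m(1-\rho)^2,\qquad m_2=\hat m(1+\rho)^2.
\end{equation}
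Following Tannenbaum's solution of the gain margin problem \cite{Tann}, consider $\Phi(s)=\hat m\big(\rho(s+1/s)-1-\rho^2\big)$. It maps the disc conformally onto the complement of $[-m_2,-m_1]$ in the Riemann sphere, and $\Phi(\rho)=0$. Hence $B=\Phi^{-1}\circ L$ is analytic, $|B|<1$ and $B(0)=\rho$. Moreover $\Sigma_{m_1}=m_1B/(\hat m\rho(1-B)^2)$, so $|B|\le(4\hat m\rho/m_1)|\Sigma_{m_1}|$.

If $f$ denotes the motion under zero torque, the closed loop satisfies $z=\Sigma_{m_1}(f-r)$ at the sampling instants. For $\omega\ge1$, let $f$ be the real or the imaginary part of $c_1\omega^{-2}e^{-a\omega}e^{\ii\omega t}$, with $c_1=\min(1/2,1/m_1)$. Both choices are admissible. Letting $k\to\infty$ gives $c_1\omega^{-2}e^{-a\omega}|\Sigma_{m_1}(e^{\pm\ii\omega h})|\le\sqrt2\,\cE$. So (\ref{small}) holds, and (\ref{jensen}) applies with $\ell=\log(1/\rho)$.
\end{proof}

\begin{remark}\label{rem:opt}
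No family of causal laws guarantees accuracy $e^{-\gamma_h/\sqrt h}+\Gamma\nu$ for the class $\|d\|_a\le1$ and all $\nu\le ch$, with $c,\Gamma>0$ fixed and $\gamma_h\to\infty$. This follows from part (b) with $\nu=e^{-\gamma_h/\sqrt h}$ and $\Gamma+1$ in place of $\Gamma$. It holds even if the mass is known.
\end{remark}

\subsection{Filtered Time-Delayed Control of Growing Order}
Choose an integer $p\ge1$ and numbers $a,\gamma>0$ and $\Lambda>1$ with
\begin{equation}\label{design}
\gamma<\sqrt{2\pi a\log\Lambda}.
\end{equation}
Choose also gains $K_1,K_2$ and $\sigma>0$ such that the state of $\ddot r+K_2\dot r+K_1r=0$ decays at least like $e^{-\sigma t}$. These quantities, with $n,m_1,m_2$, are the \emph{design data}.

From now on, $C$ and $c$ denote positive constants that depend only on the design data. Constants $C_*$ and $h_0$ may also depend on the radius of the set of initial errors, on $\vartheta$, $\|d\|_\infty$ and the numbers $L_R$, on the local Lipschitz constants of $M$, and on the bounds of the reference. No constant depends on $h$, $\nu$ or time, and $h\le1$ throughout. The accuracy is expressed through
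\begin{equation}\label{Ed}
E=\min\Big\{\min_{0\le j\le p}h^j\|d^{(j)}\|_\infty,\ e^{-\gamma/\sqrt h}\|d\|_a\Big\}.
\end{equation}

Define a local average $\cA$ and a generalized hold $\cH$ (cf. \cite{Kabamba}) by
\[
(\cA f)_k=\int_{-1}^1(1-|x|)f(t_k+xh)\,\mathrm dx,\qquad(\cH u)(t_k+xh)=\big(H(x,\zeta)u\big)_k,\quad0\le x<1.
\]
The second difference of $f$ at $t_k$ equals $h^2(\cA\ddot f)_k$. Let $\Dh=\{|\zeta|\le e^{\sigma h}\}$. If $F$ is analytic on $\Dh$ and bounded there by $C$, together with its first $j+1$ derivatives, then Parseval's identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{coef}
\sum_{l\ge0}(1+l)^je^{\sigma hl}|F_l|\le C.
\end{equation}
The first lemma supplies the filters used by both control laws.

\begin{lemma}\label{lem:filter}
For all small $h$ there are real rational functions $S(\zeta)$ and $H(x,\zeta)$, of degree $O(h^{-1/2})$ in $\zeta$ and continuous in $x$, with the following properties, where $X=S/(1-\zeta)^2$.
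\begin{itemize}
\item[(i)] $S(0)=1$ and $|S|\le\Lambda$ on $\Dh$. The functions $S$, $X$ and $H(x,\cdot)$ are analytic on $\Dh$, and they and their first $p+1$ derivatives are bounded there by $C$.
\item[(ii)] $\cA\cH u=u$.
\item[(iii)] $\|X\cA d\|_\infty+\|\cH\cA d-d\|_\infty\le CE$ for every bounded measurable $d$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Let $r$ solve $\ddot r+K_2\dot r+K_1r=0$ with $r(0)=\hat e_0$ and $\dot r(0)=(\hat e_1-\hat e_0)/h$, where $\hat e_0,\hat e_1$ are the first two samples. This is the error transient of ideal TDC. Put
\begin{equation}
e=e_1-r,\qquad y_k=\frac{\hat e_k-r(t_k)}{h^2}\quad(k\ge1),
\end{equation}
and $y_k=u_k=v_k=0$ for $k\le0$. The control input is
\begin{equation}\label{law}
\tau=\cH u,\qquad u_k=-\sum_{j\ge1}X_ju_{k-j}+v_k.
\end{equation}
Thus $Xu=v$. The sum predicts the required torque from delayed inputs; classical TDC corresponds to $X=1-\zeta$. The auxiliary input $v_k$ is computed from $y_1,\dots,y_k$. Define
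\begin{equation}\label{mem}
\varrho_k=\max_{j\ge0}\varpi_j\|y_{k-j}\|,\qquad\varpi_j=\frac{e^{-\sigma hj}}{1+j}.
\end{equation}
A rule for $v$ is called \emph{admissible} if, for all small $h$, it has the following two properties, with $C_0,\varepsilon_0>0$ depending only on the design data.
\begin{itemize}
\item[(R1)] $\|v_k\|\le C\varrho_k$ for all $k$.
\item[(R2)] Let $M_0,\dots,M_k$ be symmetric, with $m_1I\le M_i\le m_2I$ and $\|M_{i+1}-M_i\|\le\varepsilon_0$. Let $0<W_i\le e^{\sigma h}W_{i+1}$. If
\begin{equation}\label{model}
M_i(Sy)_{i+1}=v_i+w_i\quad\text{and}\quad\|w_i\|\le W_i\qquad(0\le i<k),
\end{equation}
then $\|y_i\|\le C_0W_i$ for $1\le i\le k$.
\end{itemize}
The second lemma reduces the nonlinear sampled-data problem to these two properties.

\begin{lemma}\label{lem:red}
Let Assumptions \ref{as1} and \ref{as2} hold and let (\ref{law}) be used with an admissible rule. For every $R>0$ there is $h_0>0$ such that, if $h\le h_0$, $\nu\le ch$ and $\|e_1(0)\|+\|\dot e_1(0)\|\le R$, every maximal solution exists for all $t\ge0$ and satisfies
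\begin{equation}\label{main}
\begin{aligned}
\|e(t)\|+h\|\dot e(t)\|+h^2\|\tau(t)-d(t)\|&\le C\big(h^2(E+\vartheta)+\nu\big)+C_*h^2e^{-\sigma t},\\
\|r(t)\|+\|\dot r(t)\|&\le C_*e^{-\sigma t}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

The linear law reverses the conformal mapping in the proof of Theorem \ref{th:lower}(c). With $\hat m$ as in (\ref{mhat}), it is
\begin{equation}\label{lin}
v_k=-\hat m(Yy)_{k+1},\qquad Y=(1-S)(1-\rho^2S).
\end{equation}
It is causal because $Y(0)=0$.

\begin{theorem}\label{th:lin}
Let Assumptions \ref{as1} and \ref{as2} hold, let $0<\gamma<\gamma_0$, and choose $\Lambda<1/\rho$ satisfying (\ref{design}). For every $R>0$ there is $h_0>0$ such that the system (\ref{sys}) under (\ref{law}) and (\ref{lin}) is UUB and satisfies (\ref{main}) whenever $h\le h_0$, $\nu\le ch$ and $\|e_1(0)\|+\|\dot e_1(0)\|\le R$. For the plant (\ref{test}), this law is linear and stabilizes every mass in $[m_1,m_2]$.
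\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
Consider the linear laws that stabilize every mass in $[m_1,m_2]$. Let $\cE_{\rm lin}(h)$ be the infimum of the accuracies they guarantee for all these masses, with $\|d\|_a\le1$ and $\nu=0$. The constants in (\ref{main}) are uniform over this class. Hence Theorems \ref{th:lower}(c) and \ref{th:lin} give
\[
\lim_{h\to0}\sqrt h\,\log\cE_{\rm lin}(h)=-\gamma_0.
\]
\end{remark}

\subsection{Adaptive Control: Related Work}
The exponent $\gamma_0$ decays like $(m_1/m_2)^{1/4}$ as the inertia ratio grows. This suggests adapting an estimate of the inertia, whereas \cite{RK,RKL,RLB,Gupta} adapt a switching gain.

One-step-ahead adaptive control with the projection algorithm goes back to \cite{GRC}. Miller and Shahab \cite{MS} showed that this algorithm, with no regularizing constant in its denominator and with estimates confined to a compact convex set, gives a bounded noise gain and tolerates slow parameter variation. The law below is based on their idea. Their theorem concerns a plant of fixed order, while here the order grows and poles of $S$ approach the unit circle as $h\to0$. The normalization (\ref{mem}) and the counting argument below keep the gain independent of $h$.

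\subsection{Time-Delayed Adaptive Control of Growing Order}
Let $\mathcal G$ be the compact convex set of symmetric matrices with eigenvalues in $[1/m_2,1/m_1]$. Let $\Pi$ be the projection onto $\mathcal G$ in the Frobenius norm; it symmetrizes a matrix and clips the eigenvalues. Starting from any $\hat G_0\in\mathcal G$, use (\ref{law}) with
\begin{equation}\label{ad}
v_k=\hat G_k^{-1}\sum_{j\ge0}S_{j+1}y_{k-j},\qquad
\hat G_{k+1}=\begin{cases}\Pi\Big(\hat G_k+\dfrac{y_{k+1}v_k^T}{\varrho_k^2+\|v_k\|^2}\Big),&\varrho_k>0,\\[2mm] \hat G_k,&\varrho_k=0.\end{cases}
\end{equation}
No upper bound on $\Lambda$ is needed now, so (\ref{design}) can be met for every $\gamma$.

\begin{theorem}\label{th:ad}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $p\ge1$, $a>0$ and $\gamma>0$ be arbitrary, and choose $\Lambda$ by (\ref{design}). For every $R>0$ there is $h_0>0$ such that the system (\ref{sys}) under (\ref{law}) and (\ref{ad}) is UUB and satisfies (\ref{main}) whenever $h\le h_0$, $\nu\le ch$ and $\|e_1(0)\|+\|\dot e_1(0)\|\le R$. In particular,
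\begin{equation}\label{ult}
\limsup_{t\to\infty}\big(\|e_1\|+h\|\dot e_1\|\big)\le Ch^2\min\Big\{\min_{0\le j\le p}h^j\|d^{(j)}\|_\infty,\ e^{-\gamma/\sqrt h}\|d\|_a\Big\}+Ch^2\vartheta+C\nu,
\end{equation}
where $c$ and $C$ depend only on the design data.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:red} it suffices to show that (\ref{ad}) is admissible. Property (R1) follows from (\ref{coef}) and $\|\hat G_k^{-1}\|\le m_2$. We prove (R2) in three steps.

\textbf{Step (i): Lyapunov inequality.} Let $G_i=M_i^{-1}\in\mathcal G$, $\tilde G_i=G_i-\hat G_i$ and $V_i=\|\tilde G_i\|_F^2$. Since $(Sy)_{i+1}=y_{i+1}+\hat G_iv_i$, equation (\ref{model}) reads
\begin{equation}
y_{i+1}=\tilde G_iv_i+G_iw_i.
\end{equation}
If $\varrho_i>0$, put $D_i=\varrho_i^2+\|v_i\|^2\in[\varrho_i^2,C\varrho_i^2]$. Then
\begin{align*}
\Big\|\tilde G_i-\frac{y_{i+1}v_i^T}{D_i}\Big\|_F^2&\le V_i-\frac{2y_{i+1}^T(y_{i+1}-G_iw_i)}{D_i}+\frac{\|y_{i+1}\|^2}{D_i}\\
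&\le V_i-\frac{\|y_{i+1}\|^2}{2D_i}+\frac{2\|G_iw_i\|^2}{D_i}.
\end{align*}
The projection does not increase the distance to $G_i$. Also $\|G_{i+1}-G_i\|_F\le C\varepsilon_0$, and $\mathcal G$ is bounded. Hence there is $C_1\ge1$, depending only on the design data and not on the choice of $\varepsilon_0$, such that $0\le V_i\le C_1$ and
\begin{align}
\|y_{i+1}\|&\le C_1(\varrho_i+\|w_i\|),\label{grow}\\
V_{i+1}-V_i&\le-\frac{\|y_{i+1}\|^2}{C_1\varrho_i^2}+\frac{C_1\|w_i\|^2}{\varrho_i^2}+C_1\varepsilon_0\qquad\text{if }\varrho_i>0.\label{lyap}
\end{align}
Set
\[
\lambda=\frac1{2C_1},\quad J=\lceil16C_1(C_1+2)\rceil,\quad T=2J\lambda^{-J},\quad\varepsilon_0=\frac1{2C_1T},\quad C_0=2\lambda^{-J}\sqrt{2C_1T},
\]
and take $h$ so small that $e^{\sigma hT}\le2$.

\textbf{Step (ii): A large error forces many large updates.} Suppose that $Z=\max_{1\le i\le k}\|y_i\|/W_i$ exceeds $C_0$. Let the maximum be attained at $k_0$, and put $\bar y=\|y_{k_0}\|$. The condition on the weights gives
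\begin{align}
\|y_i\|&\le\bar y\,e^{\sigma h(k_0-i)}&&(i\le k_0),\label{past}\\
\|w_i\|&\le\frac{2\bar y}{Z}\le\frac{\lambda^J\bar y}{\sqrt{2C_1T}}&&(\max(0,k_0-T)\le i<k_0).\label{wsmall}
\end{align}
We construct $k_0>k_1>\dots>k_J\ge0$ such that, for $1\le l\le J$,
\begin{equation}\label{chain}
k_{l-1}-k_l\le T/J,\qquad\varrho_i\ge\lambda^l\bar y\ \ (k_l\le i\le k_0),\qquad\|y_{k_l+1}\|\ge\varrho_{k_l}/4.
\end{equation}
The middle statement holds for $l=0$. Given $k_l$ with $l<J$, choose $s\le k_l$ with $\varrho_{k_l}=\varpi_{k_l-s}\|y_s\|$. Then $s\ge1$, because $\varrho_{k_l}>0$. Put $k_{l+1}=s-1$. By (\ref{mem}) and (\ref{past}),
\[
k_l-k_{l+1}=\frac{e^{-\sigma h(k_l-s)}\|y_s\|}{\varrho_{k_l}}\le e^{\sigma h(k_0-k_l)}\lambda^{-l}\le T/J.
\]
For $s\le i\le k_l$ we have $\varrho_i\ge\varpi_{i-s}\|y_s\|\ge\varrho_{k_l}$. Since $\|y_s\|\ge\varrho_{k_l}$, (\ref{grow}) and (\ref{wsmall}) give
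\[
\varrho_{s-1}\ge2\lambda^{l+1}\bar y-\lambda^J\bar y\ge\lambda^{l+1}\bar y.
\]
Finally, $\varpi_{i+j}\ge\varpi_i\varpi_j$. So the choice of $s$ gives, for all $j\ge0$,
\[
\varpi_{k_l-s}\varpi_1\varpi_j\|y_{s-1-j}\|\le\varrho_{k_l}=\varpi_{k_l-s}\|y_s\|.
\]
Thus $\|y_s\|\ge\varpi_1\varrho_{s-1}\ge\varrho_{s-1}/4$, and (\ref{chain}) holds for $l+1$.

\textbf{Step (iii): Contradiction.} Sum (\ref{lyap}) over the at most $T$ indices $k_J\le i<k_0$. By (\ref{wsmall}), (\ref{chain}) and the choice of $\varepsilon_0$, each of the two positive terms is at most $1/(2T)$. At each of $k_1,\dots,k_J$ the negative term is at most $-1/(16C_1)$. Therefore
\[
-C_1\le V_{k_0}-V_{k_J}\le1-\frac J{16C_1}\le-C_1-1,
\]
which is impossible. Hence $Z\le C_0$, and (R2) holds.
\end{proof}

\begin{remark}
For $\vartheta=0$, one controller attains all the orders $h^{j+2}+\nu$, $0\le j\le p$, without knowing which of them applies. These orders are optimal by Theorem \ref{th:lower}(a). The root-exponential term in (\ref{ult}) is optimal in the sense of Remark \ref{rem:opt}. For $\gamma>\gamma_0$, $\nu=0$ and small $h$, it is smaller than the accuracy guaranteed by any linear law covered by Theorem \ref{th:lower}(c).
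\end{remark}

\begin{remark}
Two of the restrictions cannot be dropped. First, $h_0$ must depend on the plant. For $M=m$ and $N=m(\pi/h)^2q$, every multiple of $\sin(\pi t/h)$ is a free motion invisible in the samples. So no causal law has an ultimate bound independent of the initial velocity. Second, a zero-order hold cannot give an error $o(h^3)$ between samples. For (\ref{test}) with $d=\sin t$, it leaves $mq^{(3)}=-\cos t$ inside each interval, and a third difference with step $h/3$ gives the claim.
\end{remark}

\section{Conclusion}
Time-delayed control from sampled positions has been proved UUB without assuming a bounded TDE, for known inertia bounds, a generalized hold, noise $\nu\le ch$ and sufficiently fast sampling. In the analytic case its error is root-exponentially small in the sampling rate, apart from a term proportional to the noise. The exact exponent for robustly stabilizing linear laws is $\gamma_0$, and adaptation attains every finite exponent.

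The results are semiglobal and concern new control laws, not the switching law of \cite{RK}. The constants produced by the proofs are large, the normalization (\ref{mem}) uses the stored history, and no experiments are reported. The smallest noise gain compatible with a given $\gamma$ is bounded below by Theorem \ref{th:lower}(b), but is not determined here.

\appendices
\section{Proof of Lemma \ref{lem:filter}}
\textbf{Step (i): The filter.} By (\ref{design}), choose $0<\ell<\log\Lambda$, $0<a_1<a$ and $\gamma_1$ with $\gamma<\gamma_1<\sqrt{2\pi a_1\ell}$. Let $b=\sqrt{2\pi\ell/a_1}$, and let $\psi(x)=b^{-1}(1-|x|/b)_+$ be the triangular probability density. Then $2\pi\ell\psi(x)=(\sqrt{2\pi a_1\ell}-a_1|x|)_+$.

The function $g_\epsilon(x)=\frac12\log(1+4\epsilon^2/x^2)$ has integral $2\pi\epsilon$, and $g_\epsilon/(2\pi\epsilon)$ is an approximate identity. Hence $(\ell/\epsilon)g_\epsilon*\psi\to2\pi\ell\psi$ uniformly as $\epsilon\to0$. Fix $\epsilon$ small and then $\bar g$ large, so that $g=\min(g_\epsilon,\bar g)$ satisfies
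\begin{equation}\label{conv}
(\ell/\epsilon)(g*\psi)(x)\ge\gamma_1-a_1|x|\qquad(x\in\mathbb R).
\end{equation}
Put $\delta=\epsilon\sqrt h$ and $n_h=\lfloor\ell/\delta\rfloor$. Let $x_l$ be the quantile of $\psi$ of level $(l-\frac12)/n_h$, and let $\alpha_l=e^{\ii\sqrt h\,x_l}$. Choose $\beta\in(16/17,1)$ with $(2/(1+\beta))^{2p+4}e^\ell<\Lambda$. Define
\begin{equation}
S(\zeta)=\Big(\frac{1-\zeta}{1-\beta\zeta}\Big)^{2p+4}Q(\zeta),\qquad Q(\zeta)=\prod_{l=1}^{n_h}\frac{1-\zeta/\alpha_l}{1-e^{-2\delta}\zeta/\alpha_l}.
\end{equation}
Then $S(0)=1$, and $S$ is real because the $x_l$ are symmetric. Each factor of $Q$ has modulus $e^\delta$ on $|\zeta|=e^\delta$, so $|Q|\le e^\ell$ for $|\zeta|\le e^\delta$. The maximum of $|1-\zeta|/|1-\beta\zeta|$ on the closed unit disc is $2/(1+\beta)$. Thus $|S|\le\Lambda$ on $\Dh$ for small $h$.

At $\zeta=\alpha_le^{\ii\varphi}$, the $l$-th factor of $Q$ has squared modulus
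\[
\frac{e^{2\delta}\sin^2(\varphi/2)}{\sinh^2\delta+\sin^2(\varphi/2)}\le\frac{e^{2\delta}}{1+4\delta^2/\varphi^2}.
\]
Hence $\log|Q(e^{\ii\sqrt h\,x})|\le\ell-\sum_lg(x-x_l)$. The function $g$ has total variation $2\bar g$, and the empirical distribution function of the $x_l$ is within $1/(2n_h)$ of the distribution function of $\psi$. So the sum is at least $n_h(g*\psi)(x)-\bar g\ge(\ell/\delta)(g*\psi)(x)-2\bar g$. With (\ref{conv}), this gives
\begin{equation}\label{decay}
|Q(e^{\ii\theta})|\le C\exp\big(-\gamma_1/\sqrt h+a_1|\theta|/h\big)\qquad(\theta\in\mathbb R).
\end{equation}

\textbf{Step (ii): Derivatives.} All zeros and poles of $Q$ lie within $C_2\sqrt h$ of $1$, for some design constant $C_2$. We claim that
\begin{equation}\label{der}
|Q^{(j)}(\zeta)|\le C|1-\zeta|^{-2j}\qquad(\zeta\in\Dh,\ j\le p+1).
\end{equation}
If $|1-\zeta|\le2C_2\sqrt h$, Cauchy's estimate on a disc of radius $\delta/2$ gives $|Q^{(j)}|\le C\delta^{-j}\le C|1-\zeta|^{-j}$, which suffices. Otherwise, the $j$-th derivative of
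\[
\frac{Q'}{Q}=\sum_l\frac{(1-e^{2\delta})\alpha_l}{(\zeta-\alpha_l)(\zeta-e^{2\delta}\alpha_l)}
\]
is at most $Cn_h\delta|1-\zeta|^{-j-2}\le C|1-\zeta|^{-j-2}$, and (\ref{der}) follows by induction with Leibniz's rule. Since $X$ contains the factor $(1-\zeta)^{2p+2}$, property (i) holds for $S$ and $X$.

On $|\zeta-1|\ge1/8$, each factor of $Q$ is $1+O(\delta)$. Therefore $S$ and $1/S$ are analytic and bounded by $C$ on this whole region.

\textbf{Step (iii): The hold.} Property (ii) amounts to the identity
\begin{equation}\label{constraint}
\int_0^1(1-x+\zeta x)H(x,\zeta)\,\mathrm dx=1.
\end{equation}
For $|\zeta-1|<1$ let $H^*(x,\zeta)=\zeta^{1-x}\big(\log\zeta/(1-\zeta)\big)^2$. With $\hat A(\theta)=(2\sin(\theta/2)/\theta)^2=\int_{-1}^1(1-|x|)e^{\ii\theta x}\mathrm dx$, we have $H^*(x,e^{-\ii\theta})=e^{\ii\theta x}/\hat A(\theta)$. It follows that $H^*$ satisfies (\ref{constraint}). Interpolate $H^*$ at the zeros of $S$ by Hermite's formula \cite{Walsh}, and then restore the constraint:
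\begin{align*}
\tilde H(x,\zeta)&=\frac1{2\pi\ii}\oint_{|z-1|=1/2}\frac{H^*(x,z)}{S(z)}\,\frac{S(z)-S(\zeta)}{z-\zeta}\,\mathrm dz,\\
H(x,\zeta)&=\tilde H(x,\zeta)+(4-6x)\Big(1-\int_0^1(1-s+\zeta s)\tilde H(s,\zeta)\,\mathrm ds\Big).
\end{align*}
These are real rational functions with the denominator of $S$ and degree $O(n_h)$. Identity (\ref{constraint}) holds because $\int_0^1(1-x+\zeta x)(4-6x)\,\mathrm dx=1$.

For $z$ on the contour, the divided difference of $S$ is analytic and bounded by $C$ in $|\zeta-1|>1/8$. So its derivatives are bounded for $|\zeta-1|\ge1/4$. On the rest of $\Dh$ they are bounded by Step (ii), because $|z-\zeta|\ge1/4$. This proves property (i) for $H$.

For $|\zeta-1|\le1/4$, Cauchy's formula gives
\[
\tilde H(x,\zeta)-H^*(x,\zeta)=-\frac{S(\zeta)}{2\pi\ii}\oint_{|z-1|=1/2}\frac{H^*(x,z)}{(z-\zeta)S(z)}\,\mathrm dz.
\]
The integral is bounded and $H^*$ satisfies (\ref{constraint}). Hence
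\begin{equation}\label{herr}
|H(x,\zeta)-H^*(x,\zeta)|\le C|S(\zeta)|\qquad(\zeta\in\Dh,\ |\zeta-1|\le1/4).
\end{equation}

\textbf{Step (iv): Approximation.} Both $(X\cA d)_k$ and $(\cH\cA d-d)(t_k+xh)$ have the form $\int d(t_k-hs)\,\mu(\mathrm ds)$, for a real measure $\mu$. By (\ref{coef}),
\begin{equation}\label{mom}
\int(1+|s|)^pe^{\sigma h|s|}\,|\mu|(\mathrm ds)\le C.
\end{equation}
The transform $\hat\mu(\theta)=\int e^{-\ii\theta s}\mu(\mathrm ds)$ equals $\hat A(\theta)X(e^{-\ii\theta})$ in the first case and $\hat A(\theta)H(x,e^{-\ii\theta})-e^{\ii\theta x}$ in the second. By the form of $X$ and by (\ref{herr}), $|\hat\mu(\theta)|\le C|\theta|^p|Q(e^{-\ii\theta})|$ for $|\theta|\le1/4$. So the moments of $\mu$ of order less than $p$ vanish. Taylor's formula and (\ref{mom}) now bound the integral by $Ch^j\|d^{(j)}\|_\infty$ for each $0\le j\le p$.

For the analytic bound, use (\ref{decay}) when $|\theta|\le1/4$ and $|\hat\mu|\le C$ otherwise. For small $h$ this gives
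\[
|\hat\mu(h\omega)|\le Ce^{-\gamma_1/\sqrt h+a_1|\omega|}\qquad(\omega\in\mathbb R).
\]
Let $\|d\|_a<\infty$ and fix $a_2\in(a_1,a)$. The Poisson formula for a strip states that $d=\kappa*\mathrm{Re}\,d(\cdot+\ii a_2)$, where $\kappa(t)=1/(2a_2\cosh(\pi t/(2a_2)))$ has Fourier transform $1/\cosh(a_2\omega)$. The integral is therefore at most $\|\kappa_\mu\|_{L^1}\|d\|_a$ in norm, where $\kappa_\mu(t)=\int\kappa(t-hs)\,\mu(\mathrm ds)$.

Fourier inversion gives $\|\kappa_\mu\|_\infty\le Ce^{-\gamma_1/\sqrt h}$. With $\sigma'=\min(\sigma,\pi/(4a))$, (\ref{mom}) gives $\int e^{\sigma'|t|}|\kappa_\mu|\,\mathrm dt\le C$. Splitting at $|t|=1/h$, we obtain
\[
\|\kappa_\mu\|_{L^1}\le C\big(h^{-1}e^{-\gamma_1/\sqrt h}+e^{-\sigma'/h}\big)\le Ce^{-\gamma/\sqrt h}.
\]
This proves property (iii). \hfill$\square$

\section{Proof of Lemma \ref{lem:red}}
Take $c\le1$. We have $e(t_i)=h^2y_i-\eta_i$ for $i\ge0$. On each interval $[t_i,t_{i+1}]$, comparison with the linear interpolant gives
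\begin{equation}\label{interp}
\|e\|+h\|\dot e\|\le2\|e(t_i)\|+2\|e(t_{i+1})\|+h^2\operatorname*{ess\,sup}_{[t_i,t_{i+1}]}\|\ddot e\|.
\end{equation}

\textbf{Step (i): The first interval.} On $[0,h)$ the torque is zero. For small $h$, the solution therefore exists on $[0,h]$, with $\|e_1\|+\|\dot e_1\|\le R+1$ and $\|\ddot e_1\|\le C_*$. Hence $\|r(0)\|\le R+1$ and $\|\dot r(0)\|\le R+3$, so that $\|r\|+\|\dot r\|+\|\ddot r\|\le C_*e^{-\sigma t}$. Since $h^2y_1=r(0)+h\dot r(0)-r(h)$, also $\|y_1\|\le C_*$.

Call $k\ge1$ \emph{regular} if the solution exists on $[0,t_k]$ and $\|e\|+\|\dot e\|\le1$ there. By (\ref{interp}), $\|e\|+\|\dot e\|\le4c+C_*h$ on $[0,h]$. So $k=1$ is regular for small $c$ and $h$.

As long as $\|e\|+\|\dot e\|\le1$, the state lies in a ball of radius $C_*$. Then $t\mapsto M(q(t))$ is $C_*$-Lipschitz, and Assumption \ref{as2} gives, almost everywhere,
\begin{equation}\label{err}
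M(q)\ddot e=\tau-d-\phi,\qquad\|\phi\|\le\vartheta+C_*\big(\|e\|+\|\dot e\|+e^{-\sigma t}\big),
\end{equation}
where $\phi=M(q)(\ddot q^d+\ddot r)+N-d$. Let $C_W\ge1$ be a constant of type $C_*$ that dominates $\|d\|_\infty$, $\|y_1\|$ and the constant in (\ref{err}). Define
\[
W(t)=E+\vartheta+\nu/h^2+C_We^{-\sigma t}\qquad(t\in\mathbb R).
\]
For $s\le t$ we have $W(t)\le W(s)\le e^{\sigma(t-s)}W(t)$. By (\ref{coef}), the filters $X$ and $H(x,\cdot)$ thus map a sequence bounded by $W(t_i)$, up to a given index, to one bounded by $CW(t_i)$ up to that index. Since $E\le\|d\|_\infty$, also $hW(t)\le c+C_*h$ for $t\ge0$.

\textbf{Step (ii): The samples control the motion.} Let $k$ be regular, and define the finite numbers
\[
Z=\max_{1\le i\le k}\frac{\|y_i\|}{W(t_i)},\qquad A=\operatorname*{ess\,sup}_{[0,t_k]}\frac{\|\ddot e\|}{W},\qquad U=1+Z+A.
\]
By (\ref{interp}) and (\ref{err}), on $[0,t_k]$,
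\begin{equation}\label{eU}
\|e\|+h\|\dot e\|\le Ch^2UW,\qquad\|\phi\|\le(1+C_*hU)W.
\end{equation}
Put $\tilde u=u-\cA d$ and $M_i=M(q(t_i))$, with $M_i=M_0$ for $i<0$. We claim that
\begin{equation}\label{disc}
M_i(y_{i+1}-2y_i+y_{i-1})=\tilde u_i+b_i,\qquad\|b_i\|\le(C+C_*hU)W(t_i)\qquad(i<k).
\end{equation}
For $i\ge1$, apply $\cA$ to (\ref{err}) and use $\cA\tau=u$. The second difference of $y$ differs from $(\cA\ddot e)_i$ by at most $4\nu/h^2$, and replacing $M(q(t))$ by $M_i$ costs at most $C_*hAW(t_i)$. For $i\le0$, the claim follows from $u_i=y_i=0$ and the choice of $C_W$.

By (\ref{disc}), $\|\tilde u_i\|\le(C+CZ+C_*hU)W(t_i)$ for $i<k$. Now
\begin{equation}\label{torque}
\tau-d=\cH\tilde u+(\cH\cA d-d),
\end{equation}
so Lemma \ref{lem:filter}(iii) gives $\|\tau-d\|\le(C+CZ+C_*hU)W$ on $[0,t_k)$. Inserting this in (\ref{err}) yields $A\le C+CZ+C_*hU$. For small $h$, therefore,
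\begin{equation}\label{UZ}
U\le C(1+Z).
\end{equation}

\textbf{Step (iii): The samples are small.} Apply $X$ to (\ref{disc}), and use $X(1-\zeta)^2=S$ and $Xu=v$. For $0\le i<k$ we obtain $M_i(Sy)_{i+1}=v_i+w_i$, with
\[
w_i=(Xb)_i-(X\cA d)_i+\sum_{j\ge0}X_j(M_i-M_{i-j})\big((1-\zeta)^2y\big)_{i-j+1}.
\]
Here $\|M_i-M_{i-j}\|\le C_*jh$. By (\ref{coef}), Lemma \ref{lem:filter}(iii) and (\ref{UZ}), $\|w_i\|\le(C+C_*hZ)W(t_i)$ for small $h$. Once $C_*h\le\varepsilon_0$, property (R2) applies with these bounds as weights. It gives $Z\le C_0(C+C_*hZ)$. For small $h$, thus $Z\le C$ and $U\le C$. By (\ref{eU}) and the bound on $\tau-d$, (\ref{main}) holds on $[0,t_k)$. Neither the constants nor the restrictions on $h$ depend on $k$.

\textbf{Step (iv): Continuation.} By (R1), $\|v_k\|\le CW(t_k)$. Hence
\[
\tilde u_k=v_k-(X\cA d)_k-\sum_{j\ge1}X_j\tilde u_{k-j}
\]
is also bounded by $CW(t_k)$, and (\ref{torque}) gives $\|\tau-d\|\le CW(t_k)$ on $[t_k,t_{k+1})$. On this interval, as long as $\|e\|+\|\dot e\|\le1$, (\ref{err}) gives $\|\ddot e\|\le CW(t_k)+C_*$. Together with (\ref{eU}) at $t_k$, this yields
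\[
\|e\|+\|\dot e\|\le ChW(t_k)+C_*h\le Cc+C_*h.
\]
Choose $c$ with $Cc\le1/4$, and then $h_0$ with $C_*h_0\le1/4$. The solution cannot reach $\|e\|+\|\dot e\|=1$, so $k+1$ is regular. By induction every $k$ is regular, and (\ref{main}) holds for all $t\ge0$. \hfill$\square$

\section{Proof of Theorem \ref{th:lin}}
Property (R1) follows from (\ref{coef}) applied to $Y$. For $m\in[m_1,m_2]$, (\ref{mhat}) shows that $1+\rho^2-m/\hat m=2\rho\cos\varphi$ for some real $\varphi$. Hence
\[
\chi_m:=mS+\hat mY=\hat m(1-\rho e^{\ii\varphi}S)(1-\rho e^{-\ii\varphi}S),
\]
and $|\chi_m|\ge\hat m(1-\rho\Lambda)^2$ on $\Dh$. So $1/\chi_m$ and its first two derivatives are bounded there by $C$.

Assume the hypotheses of (R2), and put $Z=\max_{1\le i\le k}\|y_i\|/W_i$. Fix $0\le i<k$. By orthogonal diagonalization of $M_i$ and (\ref{coef}), the coefficients $F_j$ of $(M_iS+\hat mYI)^{-1}$ satisfy $\sum_j(1+j)e^{\sigma hj}\|F_j\|\le C$. By (\ref{model}) and (\ref{lin}),
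\[
\big((M_iS+\hat mYI)y\big)_{l+1}=w_l+(M_i-M_l)(Sy)_{l+1}\qquad(0\le l\le i),
\]
and the left side vanishes for $l<0$. Inverting the filter gives
\[
\|y_{i+1}\|\le\sum_{j=0}^i\|F_j\|\big(W_{i-j}+Cj\varepsilon_0ZW_{i-j+1}\big)\le C(1+\varepsilon_0Z)W_{i+1}.
\]
With $\varepsilon_0=1/(2C)$ we obtain $Z\le2C$. This is (R2), and Lemma \ref{lem:red} gives (\ref{main}).

Finally, for the plant (\ref{test}) the law is linear, and $\cA\cH u=u$ gives $L=\hat mY/S$. Thus $\Sigma_m=mS/\chi_m$, which has absolutely summable coefficients for every $m\in[m_1,m_2]$. \hfill$\square$

\end{document}
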